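# Non-Martingale Learning in a Changing World: Two Actions versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals act in sequence. Each sees a private signal and only the number of predecessors who took each action. The binary state is redrawn with chance $\varepsilon$ each period, and the private log-likelihood ratio has a smooth, strictly log-concave density on the real line. With two actions, social learning undoes itself for every $\varepsilon>0$: public beliefs return to the prior, and the total value of the count to the first $N$ individuals is of order $\log N$. With three or more actions, generic payoffs and prior, and small $\varepsilon$, the total value is of order $N$, and the long-run value per capita is bounded away from zero uniformly in $\varepsilon$. An entropy inequality and an exponential moment bound take the place of the usual martingale.

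## 1. INTRODUCTION

Picture a line of individuals, each choosing once from a short menu. Each has a private signal about an unknown state and sees something of what earlier individuals did. Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992) showed that when the ordered history is visible, everyone may settle on the wrong action. Smith and Sørensen (2000) used the martingale property of beliefs to show that signals of unbounded strength prevent this.

Often only running totals are visible, such as sales or downloads. Smith and Sørensen (1994), hereafter SS, observed that beliefs are then no longer a martingale, because each period merges histories that could previously be told apart. They solved an example in which learning is nonetheless complete. They concluded that the order of moves is inessential in the long run, and called for a broader theory in which society loses information as well as gaining it.

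Later work on incomplete records includes Callander and Hörner (2009) on counts, Smith and Sørensen (2014) on unordered samples, Acemoglu, Makhdoumi, Malekian and Ozdaglar (2022) on review statistics, and Zhao (2026) on garbled histories. In these papers the state is fixed. Changing states have been studied with ordered histories (Moscarini, Ottaviani and Smith (1998), Huang (2026)), with finite samples (Lévy, Pęski and Vieille (2024)), on networks (Dasaratha, Golub and Hak (2023)), and with reviews (Boursier, Perchet and Scarsini (2022)). We know of no earlier analysis of Bayesian learning from cumulative counts when the state changes. In that setting gains and losses of information compete forever.

This paper determines which prevails. We assume two states, a chance $\varepsilon$ per period that the state is redrawn, and a smooth, strictly log-concave density for the private log-likelihood ratio. Gaussian signals qualify, as do the signals of SS. The answer depends on the size of the menu.

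*With two actions, society forgets* (Proposition 1). For every $\varepsilon>0$, the public belief converges to the prior in mean square. If the task is to guess the state, the count averts at most $(\log N)/(2\varepsilon)$ mistakes in expectation among the first $N$ individuals. By contrast, the ordered history makes almost everyone right when $\varepsilon$ is small. The long-run irrelevance of order therefore fails under arbitrarily slow change.

*With three or more actions, society remembers* (Proposition 2). For generic payoffs and prior and all small $\varepsilon$, the average value of the counts stays above a positive constant that does not depend on $\varepsilon$. Totals that consist almost entirely of obsolete decisions keep carrying news about the current state.

The second result shows that the first is not simply a matter of old data swamping new. The totals are produced by people who react to them, and a Bayesian can read a total down to its last digit. Indeed, individuals who obeyed a planner could track a slowly changing state almost perfectly from a two-action count (Section 5).

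Our tool for two actions applies to any recursively updated public record. It bounds what an update reveals about the *state* by what it reveals about the *last action*. For a count, the latter equals the growth of the count's entropy, which sums to at most $\log N$. The proof uses the posterior monotonicity of Smith, Sørensen and Tian (2021). The inequality is modeled on the entropy inequalities for conservation laws of Chen, Levermore and Liu (1994) and Bouchut (2003), and erasure enters it much as in Landauer (1961). For three actions, we find a score that grows fastest when the public is ignorant, and prove that in equilibrium it cannot sustain that speed.

## 2. THE MODEL

### 2.1 Private Information and Prior Beliefs

Individuals $n=1,2,\dots$ act in that order, and each knows his position. The state $\theta_n$ equals $1$ (state $H$) or $0$ (state $L$). Initially it is $H$ with chance $p^*\in(0,1)$. Between periods it is retained with chance $r=1-\varepsilon$, where $0<\varepsilon<1$. Otherwise it is redrawn, again with chance $p^*$ of $H$.

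We identify the signal of individual $n$ with its log-likelihood ratio $Z_n$. Given $\theta_n$, it is independent of all other states and signals, with density $g^H$ or $g^L$ and c.d.f. $G^H$ or $G^L$. Thus $g^H(z)=e^zg^L(z)$. We assume throughout:

**(LC)** *The density $g^L$ is positive and twice continuously differentiable on $\mathbb R$, and $(\log g^L)''<0$.*

The example of SS has $g^L(z)=2e^z/(1+e^z)^3$. Write $\Delta=G^L-G^H$. Since $\Delta'(z)=(1-e^z)g^L(z)$ and $\Delta(\pm\infty)=0$, we have $0<\Delta<1$.

The actions are $0,1,\dots,K$, with $K\ge1$, and payoffs depend on the current state. Moving from action $a-1$ to action $a$ gains $b_a>0$ in state $H$ and loses $b_ae^{c_a}$ in state $L$, where $c_1<\dots<c_K$. An individual therefore takes action $a$ or higher when his posterior log odds exceed the *cutoff* $c_a$. Every finite menu in which each action is uniquely optimal at some belief has this form.

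### 2.2 The Dynamic Behavior of Public Beliefs

Individual $n$ sees a *record* $R_n$. The first record is blank, and $R_{n+1}$ is a commonly known function of $n$, $R_n$ and his action $a_n$. The ordered history is one record. Our main interest is in the *counts*, which list how many predecessors took each action. Ties have probability zero, so equilibrium behavior is determined recursively.

Define the *public belief* $p_n=E[\theta_n\mid R_n]$ and its update $q_n=E[\theta_n\mid R_{n+1}]$. Then

$$p_{n+1}=p^*+r(q_n-p^*). \tag{1}$$

Hence $Ep_n=p^*$, and $p_n$ lies in the compact interval $\mathcal P=[\varepsilon p^*,\,1-\varepsilon(1-p^*)]$.

Fix a public belief $p$, with log odds $y$, and a cutoff $c$. The posterior log odds exceed $c$ when $Z>z=c-y$. This has chance

$$\Pi_c(p)=p\,[1-G^H(z)]+(1-p)[1-G^L(z)].$$

Since $dz/dp=-1/[p(1-p)]$,

$$\Pi_c'(p)=\Delta(z)+\frac{p\,g^H(z)+(1-p)g^L(z)}{p(1-p)}=\Delta(z)+(1+e^c)(1+e^{-y})\,g^L(z). \tag{2}$$

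Let $V(p)$ be the expected payoff of an individual with public belief $p$, before he sees his signal. Write $z_a=c_a-y$. By the envelope theorem, $V'(p)$ equals a constant plus $\sum_a b_a\{1-G^H(z_a)+e^{c_a}[1-G^L(z_a)]\}$. Differentiating again and using (2),

$$V''(p)=\sum_{a=1}^K\kappa_a\,\frac{\Pi_{c_a}'(p)-\Delta(z_a)}{p(1-p)}>0,\qquad \kappa_a=\frac{b_ae^{c_a}}{1+e^{c_a}}. \tag{3}$$

The *value of the record* to individual $n$ is his gain over acting on his signal alone:

$$S_n=EV(p_n)-V(p^*)=E\big[V(p_n)-V(p^*)-V'(p^*)(p_n-p^*)\big]. \tag{4}$$

### 2.3 Two Consequences of Log-Concavity

The first property is due to Smith, Sørensen and Tian (2021). We include its short proof.

**Lemma 1 (Posterior Monotonicity)** *Fix $c$, and let $z=c-y$. The chance of $H$ given $Z>z$, and the chance of $H$ given $Z<z$, both increase with the public belief $p$.*

*Proof:* The odds of $H$ given $Z>z$ are $e^c\,E^L[e^{Z-z}\mid Z>z]$. The conditional density of $Z-z$ is proportional to $g^L(z+s)$ on $s>0$. By log-concavity, it shifts up in the likelihood ratio order as $z$ falls, that is, as $p$ rises. The same argument applies on $s<0$. $\diamond$

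The second property is needed only for larger menus, and is proved in Appendix A.

**Lemma 2 (Single Crossing)** *If $c<c'$, then $\Pi_{c'}'(p)/\Pi_c'(p)$ is strictly increasing in $p$.*

## 3. AMNESIA

In this section there are two actions, and we drop the subscripts on $c$, $\kappa$ and $\Pi$. Let $\pi_1=\Pi$ and $\pi_0=1-\Pi$ be the action probabilities. Let $P_a(p)$ be the chance of $H$ after action $a$ is taken at public belief $p$. Bayes' rule gives

$$P_1(p)-p=\frac{p(1-p)\Delta(z)}{\pi_1(p)},\qquad P_0(p)-p=-\frac{p(1-p)\Delta(z)}{\pi_0(p)}.$$

We measure public information by the convex function $I$ on $(0,1)$ defined by

$$I''(p)=\frac{\Pi'(p)}{p(1-p)\Delta(z)},\qquad I(p^*)=I'(p^*)=0.$$

This choice ensures that, for both actions at once,

$$\frac{\pi_a'(p)}{\pi_a(p)}=I''(p)\,[P_a(p)-p]. \tag{5}$$

Put $I_n=EI(p_n)$. In the example of SS, $I''=3/[p(1-p)]$, so $I_n$ is three times the mutual information between the state and the record. We write $\mathcal H$ for Shannon entropy, with natural logarithms.

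**Lemma 3 (Entropy Inequality)** *With two actions, for every record and every $n$,*

$$EI(q_n)-EI(p_n)\ \le\ \mathcal H(a_n\mid R_n)-\mathcal H(a_n\mid R_{n+1}).$$

*Proof:* Define

$$\Phi_a(w,x)=I(w)+I'(w)(x-w)-\log\pi_a(w).$$

By (5), $\partial\Phi_a/\partial w=I''(w)[x-P_a(w)]$. Since $P_a$ is increasing by Lemma 1, the map $w\mapsto\Phi_a(w,P_a(p))$ is maximized at $w=p$. Hence

$$\Phi_{a_n}\big(q_n,P_{a_n}(p_n)\big)\le\Phi_{a_n}\big(p_n,P_{a_n}(p_n)\big).$$

Now take expectations. Both $p_n$ and $q_n$ are functions of $(R_n,a_n)$, and $P_{a_n}(p_n)=E[\theta_n\mid R_n,a_n]$. As $\Phi_a$ is affine in $x$, we may replace $P_{a_n}(p_n)$ by $\theta_n$ on both sides. The terms involving $I'$ then have mean zero, by the definitions of $q_n$ and $p_n$. This leaves

$$EI(q_n)-E\log\pi_{a_n}(q_n)\ \le\ EI(p_n)-E\log\pi_{a_n}(p_n).$$

On the right, $-E\log\pi_{a_n}(p_n)=\mathcal H(a_n\mid R_n)$. On the left, $\pi_{\cdot}(q_n)$ is a probability forecast of $a_n$ based on $R_{n+1}$. So Gibbs' inequality gives $-E\log\pi_{a_n}(q_n)\ge\mathcal H(a_n\mid R_{n+1})$. $\diamond$

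Call $\mathcal E_n=\mathcal H(R_n\mid R_{n+1},a_n)$ the *erasure* in period $n$. It vanishes if the old record can be recovered from the new record and the last action, as it can for a count.

**Lemma 4 (Information Budget)** *With two actions, for every record and every $N$,*

$$\sum_{n=1}^N S_n\ \le\ \kappa\,\frac{1-\varepsilon}{\varepsilon}\Big[\mathcal H(R_N)+\sum_{n=1}^{N-1}\mathcal E_n\Big].$$

*Proof:* Expanding $\mathcal H(R_n,a_n,R_{n+1})$ in two ways gives

$$\mathcal H(R_n)+\mathcal H(a_n\mid R_n)=\mathcal H(R_{n+1})+\mathcal H(a_n\mid R_{n+1})+\mathcal E_n.$$

By (1) and convexity, $I(p_{n+1})\le rI(q_n)$. So Lemma 3 yields

$$(I_{n+1}-I_n)+\frac{\varepsilon}{r}\,I_{n+1}\ \le\ \mathcal H(R_{n+1})-\mathcal H(R_n)+\mathcal E_n. \tag{6}$$

Sum over $n<N$, using $I_1=\mathcal H(R_1)=0$ and $I_N\ge0$. Finally, (3) gives $V''\le\kappa\Delta I''\le\kappa I''$, so $S_n\le\kappa I_n$ by (4). $\diamond$

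The budget leaves room for rare bursts of information at late dates. The next lemma rules them out for counts, and shows that the budget has the right order. Its proof is in Appendix B.

**Lemma 5 (Return to the Prior)** *Let there be two actions, let the record be the counts, and put $w_n=E(p_n-p^*)^2$. Then $w_n\to0$, and $w_n+w_{n+1}\ge 1/(Cn)$ for some constant $C$ and all $n$.*

**Proposition 1 (Amnesia)** *Assume (LC), and suppose that there are two actions and individuals see only the counts. For every $\varepsilon\in(0,1)$, the public belief converges to $p^*$ in mean square, and $S_n\to0$. Moreover, for some $\alpha>0$ and all $N$,*

$$\alpha\log N\ \le\ \sum_{n=1}^NS_n\ \le\ \kappa\,\frac{1-\varepsilon}{\varepsilon}\,\log N.$$

*Proof:* The counts erase nothing, and $R_N$ takes at most $N$ values. So Lemma 4 gives the upper bound. On $\mathcal P$, the function $V''$ is bounded above and away from zero, so $S_n$ lies between two positive multiples of $w_n$. The other claims now follow from Lemma 5. $\diamond$

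The upper bound does not depend on the signal distribution. If the payoff is $1$ for matching the state and $0$ otherwise, then $\kappa=1/2$. With $\varepsilon=0.01$, the count then averts at most $1{,}026$ mistakes in expectation among the first billion individuals.

## 4. MEMORY

Now let $K\ge2$. Let $y^*$ be the log odds of $p^*$, and write $z_a^*=c_a-y^*$. Each cutoff responds to the public belief at rate $\Pi'_{c_a}(p^*)$, and to the state by the amount $\Delta(z_a^*)$. We require that these two responses are not in the same proportion at every cutoff.

**(G)** *The ratio $\Pi_{c_a}'(p^*)/\Delta(z_a^*)$ is not the same for all $a=1,\dots,K$.*

**Lemma 6 (Genericity)** *For every signal distribution obeying (LC) and every $K\ge2$, condition (G) holds on an open set of parameters $(p^*,c_1,\dots,c_K)$ of full Lebesgue measure.*

*Proof:* Openness follows from continuity. By (2), failure of (G) requires that

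$$\frac{p^*g^H(z)+(1-p^*)g^L(z)}{\Delta(z)} \tag{7}$$

take the same value at $z_1^*$ and $z_2^*$. For fixed $z_1^*\ne z_2^*$, this is an affine equation in $p^*$. It cannot hold identically, for then $g^L/\Delta$ and $e^zg^L/\Delta$ would both agree at the two points. So it has at most one solution. The change of variables from $(p^*,c_1,\dots,c_K)$ to $(p^*,z_1^*,\dots,z_K^*)$ preserves measure, and Fubini's theorem applies. $\diamond$

For the signals of SS, (7) equals $(p^*e^z+1-p^*)/(1+e^z)$. Hence (G) holds for *every* menu of three or more actions whenever $p^*\ne1/2$.

Choose $i<j$ at which the ratio in (G) differs, and give action $a$ the *score*

$$\xi(a)=\frac{\mathbf 1\{a\ge i\}}{\Pi_{c_i}'(p^*)}-\frac{\mathbf 1\{a\ge j\}}{\Pi_{c_j}'(p^*)}.$$

At public belief $p$, the expected score, and the difference between its expectations in states $H$ and $L$, are

$$\mu(p)=\frac{\Pi_{c_i}(p)}{\Pi_{c_i}'(p^*)}-\frac{\Pi_{c_j}(p)}{\Pi_{c_j}'(p^*)},\qquad D(p)=\frac{\Delta(c_i-y)}{\Pi_{c_i}'(p^*)}-\frac{\Delta(c_j-y)}{\Pi_{c_j}'(p^*)}.$$

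By Lemma 2, $\mu'>0$ below $p^*$ and $\mu'<0$ above it. So the expected score attains its maximum $\mu^*=\mu(p^*)$ only when the public knows nothing. By the choice of $i$ and $j$, we have $D(p^*)\ne0$. No score has both properties when there are two actions, since $\Pi$ is monotone.

These properties pull against each other. Histories with an unusually high total score have tended to spend their recent past in the state where the score is higher. Individuals who see such totals infer this, their beliefs move away from $p^*$, and the score slows down. Because the leading histories are slowed, the mean cannot advance at speed $\mu^*$ either. We now make this precise.

**Lemma 7 (Speed Limit)** *Assume (G). There are $\delta,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and every record that reveals the total score $Y_n=\sum_{m<n}\xi(a_m)$,*

$$\sum_{n=1}^NE\mu(p_n)\le(\mu^*-\delta)N+\frac{\log2}{\varepsilon}\qquad\text{for all }N.$$

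*Proof:* For $|\beta|\le1/2$, put

$$\psi_\beta(p)=\frac{p(1-p)D(p)-(p-p^*)}{1+\beta(p-p^*)}.$$

These functions are uniformly bounded. Give $\beta$ the sign opposite to that of $D(p^*)$. There are a neighborhood of $p^*$ and a constant $\eta>0$, both independent of $|\beta|$, such that $\beta\psi_\beta\le-\eta|\beta|$ on that neighborhood. Outside it, $\mu$ is bounded away from $\mu^*$. We can therefore fix a small $\beta\ne0$ and a $\delta>0$, neither depending on $\varepsilon$, with

$$\mu(p)+\beta\psi_\beta(p)\le\mu^*-2\delta\qquad\text{for all }p\in(0,1). \tag{8}$$

Define

$$W_n=e^{\varepsilon Y_n}\,[1+\beta(\theta_n-p^*)].$$

Since $R_n$ reveals $Y_n$, we have $E[W_n\mid R_n]=e^{\varepsilon Y_n}[1+\beta(p-p^*)]$, where $p=p_n$. Averaging over the redraw of the state,

$$E[W_{n+1}\mid R_n]=e^{\varepsilon Y_n}\,E\Big[e^{\varepsilon\xi(a_n)}\big\{1+(1-\varepsilon)\beta(\theta_n-p^*)\big\}\,\Big|\,R_n\Big].$$

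Expand in $\varepsilon$, and use

$$E[\xi(a_n)(\theta_n-p^*)\mid R_n]=\mu(p)(p-p^*)+p(1-p)D(p).$$

The result is

$$E[W_{n+1}\mid R_n]=E[W_n\mid R_n]\,\Big\{1+\varepsilon\big[\mu(p)+\beta\psi_\beta(p)\big]+O(\varepsilon^2)\Big\}.$$

The error is uniform in $p$, because $\xi$ is bounded and $1+\beta(p-p^*)\ge1/2$. By (8), the factor in braces is at most $e^{\varepsilon(\mu^*-\delta)}$ for all small $\varepsilon$.

As $EW_1=1$, it follows that $EW_{N+1}\le e^{\varepsilon(\mu^*-\delta)N}$. Also $W_{N+1}\ge e^{\varepsilon Y_{N+1}}/2$. So Jensen's inequality gives

$$\varepsilon\,EY_{N+1}\le\varepsilon(\mu^*-\delta)N+\log2.$$

Finally, $EY_{N+1}=\sum_{n\le N}E\mu(p_n)$. $\diamond$

**Proposition 2 (Memory)** *Assume (LC) and (G), and suppose that there are at least three actions and individuals see only the counts. There are $s,\varepsilon_0,C>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $N$,*

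$$\sum_{n=1}^NS_n\ \ge\ sN-\frac C\varepsilon.$$

*In particular, the long-run value per capita is at least $s$, and the public belief does not converge to $p^*$ in probability.*

*Proof:* The counts reveal $Y_n$, so Lemma 7 gives

$$\sum_{n\le N}E[\mu^*-\mu(p_n)]\ge\delta N-(\log2)/\varepsilon.$$

There is a constant $C_0$, independent of $\varepsilon$, such that

$$\mu^*-\mu(p)\le C_0\big[V(p)-V(p^*)-V'(p^*)(p-p^*)\big]\qquad\text{on }(0,1).$$

Near $p^*$ this holds because $\mu'(p^*)=0$ and $V''(p^*)>0$. Elsewhere the left side is bounded, and the bracket is bounded away from zero by strict convexity. Now apply (4). $\diamond$

The third action may be optimal on an arbitrarily narrow range of beliefs, although $s$ and $\varepsilon_0$ depend on that range. The proof also shows that publishing the single number $Y_n$ is enough.

## 5. IS FORGETTING INEVITABLE?

We close by asking what causes the amnesia of Proposition 1.

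**1. ORDERED HISTORIES.**

The changing state is not by itself the cause. If the record reveals the last action, then long-run regret vanishes as $\varepsilon\to0$. This follows from the standard imitation argument (see Acemoglu, Dahleh, Lobel and Ozdaglar (2011)).

Let $V_0(p)$ be the payoff without a private signal, and $\bar V(p)$ the payoff under full information. The gap $\bar V-V_0$ vanishes at $0$ and $1$, and $V>V_0$ in between. So for each $\eta>0$ there is $\gamma\in(0,1)$ with $V-V_0\ge\gamma(\bar V-V_0-\eta)$.

Write $\lambda_n=\bar V(p^*)-EV(p_n)$ for regret. Copying the last action shows that $\bar V(p^*)-EV_0(p_{n+1})\le\lambda_n+C\varepsilon$, where $C$ depends only on payoffs. Hence $\lambda_{n+1}\le(1-\gamma)(\lambda_n+C\varepsilon)+\gamma\eta$, and $\limsup_n\lambda_n\le\eta+C\varepsilon/\gamma$.

**2. OBEDIENT INDIVIDUALS.**

Nor does a two-action count lack the capacity to track the state. Fix integers $m\ge1$ and $M>m+1$. Let $j^*$ be the integer part of $m$ times the average, over the two states, of the chance that $Z>0$. Divide time into blocks of $M+m-1$ periods, and let $j$ be the number of 1's so far in the current block. A planner issues these instructions:

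- The first $m$ individuals take action 1 if and only if $Z>0$.
- The next $M-m-1$ take action 1 if and only if $j>j^*$.
- The last $m$ take action 1 if and only if $j\not\equiv j^*\pmod M$.

Every block ends with $j\equiv j^*\pmod M$. So the date and the count reveal $j$ modulo $M$, which suffices because $j<M$ throughout the second stage. The expected fraction of mistakes is at most $2m/M+(M+m)\varepsilon$, plus the chance that $m$ votes cast in a fixed state give the wrong verdict. This is small when $m$ is large, $M/m$ is large, and $\varepsilon$ is small. Amnesia is thus a consequence of equilibrium behavior. Lévy, Pęski and Vieille (2024) find a related gap between planner and equilibrium under sampling.

**3. FINER TALLIES.**

With two actions, Lemma 4 shows that a record can keep a positive value per capita only if its entropy plus its accumulated erasure grows linearly. For instance, assign individuals to known groups and publish a separate count for each group. If the first $N$ individuals fall into $B=o(N)$ groups, then nothing is erased and $\mathcal H(R_N)\le B\log(1+N/B)=o(N)$. The value per capita again tends to zero. A record that keeps only the last action escapes because it erases.

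**4. OPEN CASES.**

Assumption (LC) excludes discrete and bounded signals. Condition (G) excludes the perfectly symmetric three-action problem. Proposition 2 concerns the average over individuals, and gives only a lower bound. We do not know how close counts of three actions come to the ordered history as $\varepsilon\to0$.

## A. OMITTED PROOF OF LEMMA 2

Write $g=g^L(z)$, and let $\ell=(\log g^L)'(z)$, where $z=c-y$. Put $A=1+e^c$ and $B=1+e^{-y}$. By (2), $\Pi_c'(p)=\Lambda(c,y)$, where $\Lambda=\Delta+ABg$. It suffices to show that $\log\Lambda$ has a positive cross derivative.

Since $1-e^z=A+B-AB$, we have $\Delta'=g(A+B-AB)$. Differentiating,

$$\Lambda_c=gA(1+B\ell),\qquad\Lambda_y=-gB(1+A\ell),\qquad\Lambda_{cy}=-gAB(\ell^2+\ell+\ell').$$

Therefore

$$\Lambda\Lambda_{cy}-\Lambda_c\Lambda_y=gAB\,(-\Lambda\ell'+\Omega),\qquad\Omega=g(1+\ell)-ge^z\ell-\Delta\,\ell(1+\ell).$$

As $\ell'<0$, we need only prove that $\Omega\ge0$.

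CASE 1: $-1\le\ell\le0$. All three terms of $\Omega$ are nonnegative.

In the remaining cases $\ell(1+\ell)>0$, and

$$\Omega=\ell(1+\ell)(J-\Delta),\qquad J=\frac g\ell-\frac{ge^z}{1+\ell}.$$

Write $g^L(s)=g\,e^{\ell(s-z)}\omega(s)$. By log-concavity, $\omega$ rises to the value $1$ at $s=z$ and then falls.

CASE 2: $\ell>0$. Here

$$J=\int_{-\infty}^z(1-e^s)\,ge^{\ell(s-z)}\,ds,$$

and $\Delta$ is the same integral with the extra factor $\omega(s)$. Let $s_0=\min(0,z)$. Then $(1-e^s)[\omega(s)-\omega(s_0)]\le0$ for all $s\le z$. So $0<\Delta\le\omega(s_0)J$. Hence $J>0$ and $\Delta\le J$.

CASE 3: $\ell<-1$. Here

$$J=\int_z^\infty(e^s-1)\,ge^{\ell(s-z)}\,ds,$$

and $\Delta$ is again the same integral with the extra factor $\omega(s)$. With $s_0=\max(0,z)$, we have $(e^s-1)[\omega(s)-\omega(s_0)]\le0$ for all $s\ge z$. We conclude as in Case 2. $\diamond$

## B. OMITTED PROOF OF LEMMA 5

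Constants $C$ may depend on $\varepsilon$ and may change from line to line. Let $k_n$ be the number of 1's among the first $n-1$ actions, and put $Q_n=\mathcal H(k_n)-I_n$. On $\mathcal P$, the function $I$ lies between two positive multiples of $(p-p^*)^2$. So (6) gives

$$Q_1=0,\qquad w_{n+1}\le C(Q_{n+1}-Q_n),\qquad\sum_{m\le n}w_m\le C\log n. \tag{9}$$

We shall prove that $Q_n-\frac12\log n$ converges. Then $w_n\to0$ follows from (9).

Write $\pi^*=\Pi(p^*)$, and define

$$\Gamma(p)=E[(\theta_n-p^*)a_n\mid p_n=p]=(p-p^*)\Pi(p)+p(1-p)\Delta(z).$$

Note that $\Gamma^*=\Gamma(p^*)>0$.

STEP 1: A CENTRAL LIMIT THEOREM. We adapt the spectral method of Nagaev (1957). Let $X_n=k_n-(n-1)\pi^*$, and consider the column vector

$$F_n(t)=\big(Ee^{itX_n},\ E[(\theta_n-p^*)e^{itX_n}]\big).$$

Put $\zeta=e^{it}-1$. Conditioning on $k_n$ shows that the two entries of $e^{it\pi^*}F_{n+1}(t)$ are

$$E\big[e^{itX_n}\{1+\zeta\Pi(p_n)\}\big]\quad\text{and}\quad rE\big[e^{itX_n}\{p_n-p^*+\zeta\Gamma(p_n)\}\big].$$

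Linearize $\Pi$ and $\Gamma$ at $p^*$. This gives $F_{n+1}=\mathbf M(t)F_n+O(|t|w_n)$, where

$$\mathbf M(t)=e^{-it\pi^*}\begin{pmatrix}1+\zeta\pi^*&\zeta\Pi'(p^*)\\ r\zeta\Gamma^*&r+r\zeta\Gamma'(p^*)\end{pmatrix}.$$

Now $\mathbf M(0)=\mathrm{diag}(1,r)$. For small $t$, the matrix is therefore diagonalized by a basis within $O(|t|)$ of the standard one. One eigenvalue is near $r$, and the other is

$$\chi(t)=1-\tfrac12\sigma^2t^2+O(|t|^3),\qquad\sigma^2=\pi^*(1-\pi^*)+\frac{2r\,\Gamma^*\,\Pi'(p^*)}{\varepsilon}>0.$$

So the powers of $\mathbf M(t)$ are uniformly bounded for small $t$. Since $F_1=(1,0)$, (9) yields

$$Ee^{itX_n}=\chi(t)^{n-1}+O(|t|\log n)$$

for small $t$ and all $n\ge2$. Hence $X_n/\sqrt n$ converges in law to $N(0,\sigma^2)$.

Moreover, $|1-Ee^{itX_n}|\le C(nt^2+|t|\log n)$. The standard truncation inequality for characteristic functions then gives

$$\Pr(|X_n|>x\sqrt n)\le C/x\qquad\text{for all }x\ge1. \tag{10}$$

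STEP 2: AN UPPER BOUND ON ENTROPY. Let $f_n$ be the density of $(X_n+U)/\sqrt n$, where $U$ is independent and uniform on $[0,1]$. Its differential entropy is $h(f_n)=\mathcal H(k_n)-\frac12\log n$. Let $f$ be the $N(0,\sigma^2)$ density.

Let $f^\eta$ mix $f$ with a Cauchy density, which receives weight $\eta\in(0,1)$. Then $|\log f^\eta|$ grows only logarithmically. So Gibbs' inequality, Step 1 and (10) give

$$h(f_n)\le-\int f_n\log f^\eta\ \longrightarrow\ -\int f\log f^\eta\le h(f)-\log(1-\eta).$$

Letting $\eta\to0$,

$$\limsup_n\big[\mathcal H(k_n)-\tfrac12\log n\big]\le h(f). \tag{11}$$

STEP 3: AN UNINFORMATIVE COUNT IS SMOOTHLY DISTRIBUTED. Let $\rho_n(k)=\Pr(k_n=k)$, let $p_n(k)$ be the public belief at count $k$, and put $d_n(k)=\rho_n(k)[p_n(k)-p^*]$. Terms with $\rho_n(k)=0$ are read as zero. Then

$$d_{n+1}(k)/r=d_n(k)+\rho_n(k-1)\Gamma(p_n(k-1))-\rho_n(k)\Gamma(p_n(k)).$$

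We have $\Gamma(p)=\Gamma^*+O(|p-p^*|)$ and $\sum_k|d_n(k)|\le\sqrt{w_n}$. Hence

$$T_n:=\sum_{k\in\mathbb Z}|\rho_n(k)-\rho_n(k-1)|\le C\sqrt{w_n+w_{n+1}}. \tag{12}$$

Since $\max_k\rho_n(k)\le T_n$, we have $\mathcal H(k_n)\ge-\log T_n$. Therefore

$$e^{-2\mathcal H(k_n)}\le C(w_n+w_{n+1}). \tag{13}$$

Together, (11) and (13) prove that $w_n+w_{n+1}\ge1/(Cn)$.

STEP 4: A CRUDE LOWER BOUND. The sequence $Q_n$ is nonnegative and nondecreasing, and $I_n$ is bounded. So (9) and (13) give $Q_{n+1}-Q_{n-1}\ge\nu x$ for some $\nu>0$, where $x=e^{-2Q_{n+1}}\le1$. Hence

$$e^{2Q_{n+1}}-e^{2Q_{n-1}}\ge\frac{1-e^{-2\nu x}}{x}\ge1-e^{-2\nu}.$$

Thus $e^{2Q_n}$ grows at least linearly. With (11), this shows that $Q_n=\frac12\log n+O(1)$. By (9),

$$\sum_{n/2\le m\le n+1}w_m\le C. \tag{14}$$

STEP 5: THE SHARP LOWER BOUND. Fix $\eta\in(0,1/2)$. By (14), for each large $n$ there is $m=m(n)\in[(1-\eta)n,\,n]$ with $w_m+w_{m+1}\le C/(\eta n)$. Then $I_m\to0$. By (12), the total variation $\sqrt m\,T_m$ of $f_m$ is bounded by a constant $C_\eta$, and so is $f_m$ itself.

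By Helly's selection theorem, every subsequence of $\langle f_{m(n)}\rangle$ has a pointwise convergent subsequence. By Step 1, its limit equals $f$ almost everywhere. Fatou's lemma, applied to the nonnegative functions $f_m\log(C_\eta/f_m)$, gives $\liminf h(f_m)\ge h(f)$. As $Q_n\ge Q_m$,

$$\liminf_n\big[Q_n-\tfrac12\log n\big]\ge h(f)+\tfrac12\log(1-\eta).$$

Let $\eta\to0$, and combine this with (11) and $Q_n\le\mathcal H(k_n)$. Then $Q_n-\frac12\log n\to h(f)$. Hence $Q_{n+1}-Q_n\to0$, and $w_n\to0$ by (9). $\diamond$
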